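# The Exact Price of Nonconvex Constraints in Decentralized Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax problems with nonconvex constraints appear in robust principal component analysis and in training networks with orthogonal weights. Existing algorithms for them reach the Euclidean rates in the accuracy $\epsilon$. We show that no algorithm reaches the Euclidean rates in the condition number $\kappa$, and we determine the loss exactly. For nonconvex-strongly-concave problems on the Stiefel manifold, the optimal complexity is $\Theta(\kappa^{3/2}\epsilon^{-2})$ with exact gradients, $\Theta(\kappa^3\epsilon^{-4})$ under bounded variance, and $\Theta(\kappa^3\epsilon^{-3})$ under mean-squared smoothness. In Euclidean space the corresponding factors are $\kappa^{1/2}$, $\kappa$ and $\kappa^{3/2}$. Our lower bounds hold for all randomized algorithms, even when the objective is linear in the constrained variable. Our matching algorithms work on every closed constraint set and need no bound on gradients or curvature. In the decentralized setting they have linear speedup, and their communication cost is optimal on rings, paths and grids. None of these bounds has a logarithmic gap.

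## Introduction

Robust and fair learning tasks are usually written as minimax problems, and the minimizing variable often has to satisfy a nonconvex constraint. Distributionally robust principal component analysis and robust training with orthogonal weights are two examples. Both are posed on the Stiefel manifold $\mathrm{St}(d,r)=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}$. When the data are spread over a network, the nodes must also solve the problem by talking only to their neighbors.

We consider the problem

$$\min_{x\in\mathcal M}\max_{y\in\mathcal Y}\ F(x,y)=\frac1n\sum_{i=1}^nf_i(x,y)\tag{1}$$

and its stochastic form, in which

$$f_i(x,y)=\mathbb E_\xi[f_i(x,y;\xi)].\tag{2}$$

Here $\mathcal M$ is closed and $\mathcal Y$ is closed and convex. Node $i$ holds $f_i$, which is $L$-smooth in the ambient space and $\mu$-strongly concave in $y$. We write $\kappa=L/\mu$ and look for an $\epsilon$-stationary point of $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$ on $\mathcal M$.

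Wu, Hu and Huang (2023) gave the first decentralized algorithms for (1) and (2) on the Stiefel manifold, with complexities $O(\epsilon^{-2})$ and $O(\epsilon^{-4})$. These are the Euclidean exponents of $\epsilon$. They also observed that Euclidean minimax methods are hard to carry over to manifolds. Much of the progress in the Euclidean setting has concerned $\kappa$, and the optimal dependence on it is now known.

There is a good reason to expect the constraint to be free. For minimization, projected gradient descent has the same complexity on every closed set as in the whole space, however curved the set and however large the gradient. This leads to the following question.

> **Can Problems (1) and (2) be solved under a nonconvex constraint as efficiently as in Euclidean space? If not, what exactly does the constraint cost?**

The answer to the first question is no. The table answers the second by giving the leading term of the optimal complexity.

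| Oracle | Euclidean space (known) | Stiefel manifold, and worst closed set (this paper) |
|---|---|---|
| Exact gradients | $\kappa^{1/2}\epsilon^{-2}$ | $\kappa^{3/2}\epsilon^{-2}$ |
| Bounded variance | $\kappa\,\epsilon^{-4}$ | $\kappa^{3}\epsilon^{-4}$ |
| Mean-squared smooth | $\kappa^{3/2}\epsilon^{-3}$ | $\kappa^{3}\epsilon^{-3}$ |

In every row, the constraint has the effect of replacing $\epsilon$ by $\epsilon/\sqrt\kappa$.

The reason is geometric. The function $\Phi$ is only $O(\kappa L)$-smooth, but $\Phi+\frac L2\|x\|^2$ is convex, and the optimal Euclidean methods rely on this. On the Stiefel manifold $\|x\|^2$ is constant. Every $\kappa L$-smooth function therefore agrees there with a convex $2\kappa L$-smooth function, and convexity gives no help.

We make three contributions.

1. We prove the lower bounds in the table, and a communication lower bound, for arbitrary randomized algorithms. The hard instances have gradients of size about $\kappa L$. For gradients bounded by $G\le\kappa L$, we prove lower bounds that interpolate between the two columns.
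2. We give decentralized algorithms that attain the right column on every closed set. Hence no closed constraint set is harder than the unit sphere.
3. We construct a hard chain of arbitrary length that fits on a fixed sphere. It is needed for the third row. It also shows that the $\epsilon^{-3}$ rate of variance reduction is optimal for ordinary minimization on the Stiefel manifold.

## Related Works

### Minimax Optimization and Decentralized Learning

In Euclidean space, stochastic gradient descent ascent has complexity $O(\kappa^3\epsilon^{-4})$ (Lin, Jin and Jordan 2020a), and SREDA has complexity $O(\kappa^3\epsilon^{-3})$ (Luo et al. 2020). Proximal and smoothing techniques improve on these rates.

- With exact gradients, the rate $\tilde O(\sqrt\kappa\,\epsilon^{-2})$ of Lin, Jin and Jordan (2020b) is optimal (Li et al. 2021; S. Zhang et al. 2021).
- Under bounded variance, the rate $O(\kappa\epsilon^{-4})$ of Zhang, Aybat and Gürbüzbalaban (2022) is optimal (Zhou 2026; Zhang, Wu and Yang 2026). W. Wu et al. (2026) prove both of these lower bounds for all randomized algorithms.
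- Under mean-squared smoothness, Zhang, Zhang and Xu (2026) obtain $O(\kappa^{3/2}\epsilon^{-3})$ for stationarity of the Moreau envelope. Zhang, Wu and Yang (2026) give a matching bound for zero-respecting algorithms.

Xian et al. (2021) study decentralized Euclidean minimax problems. Scaman et al. (2017) and Lu and De Sa (2021) prove communication lower bounds for minimization by splitting a chain between distant nodes, as we do.

Our construction uses several other known devices. The basic chain is a variant of that of Carmon et al. (2020), and its noisy version follows Arjevani et al. (2023). Dual subchains of length $\sqrt\kappa$ come from Li et al. (2021) and S. Zhang et al. (2021). Links that are flat near zero come from Woodworth and Srebro (2016), and W. Wu et al. (2026) use flat links of bounded slope in a dual subchain.

The closest construction is that of Zhang, Wu and Yang (2026). They place a hard chain in $y$ and couple it to $x$ through $-\mu\|y-\omega x\|^2$, where smoothness in $x$ forces $\omega=O(\sqrt\kappa)$. Our starting point is that on a sphere the term $\mu\omega^2\|x\|^2$ can be deleted, which permits $\omega\asymp\kappa$. Rescaling to lengthen a chain is also used in bilevel lower bounds (Chen, Ji and Zhang 2025).

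### Optimization with Manifold and Nonconvex Constraints

Xu, Jin and Yang (2019) show that stochastic minimization keeps its Euclidean rates under nonconvex regularizers. S. Chen et al. (2021) treat decentralized minimization on the Stiefel manifold.

For minimax problems on manifolds, Huang and Gao (2023) prove the rates $O(\kappa^2\epsilon^{-2})$, $O(\kappa^4\epsilon^{-4})$ and $\tilde O(\kappa^4\epsilon^{-3})$, with smoothness measured intrinsically. Aybat, Hu and Deng (2025) prove $O(\kappa\epsilon^{-2})$, with smoothness measured after adding an exact penalty. Both notions of smoothness absorb a bound on the ambient gradient, so these results are consistent with ours. To our knowledge, no earlier lower bound separates manifold-constrained from Euclidean nonconvex-strongly-concave problems.

## Notations

The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for the variable $x$, and the operator norm for Hessians. We write $\Pi_w$ for the orthogonal projection onto $w^\perp$, and $e_1$ for the first coordinate vector. The letters $c$ and $C$ denote small and large positive universal constants, which may change from line to line. Equality up to such constants is written $\asymp$.

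The network is a connected undirected graph with $n$ nodes and diameter $D$. Let $D_0$ be the largest distance between two sets of at least $n/4$ nodes each. On rings, paths and two-dimensional grids, $D_0\asymp D$.

## Preliminaries

### Riemannian Gradients

On $\mathrm{St}(d,r)$, the gradient $\operatorname{grad}\Phi(x)$ is the tangential part of $\nabla\Phi(x)$. The tangential part of a matrix $A$ is $A-\frac12x(x^\top A+A^\top x)$. In particular, if $\nabla\Phi(x)=ve_1^\top$, then

$$\|\operatorname{grad}\Phi(x)\|^2=\|(I-xx^\top)v\|^2+\tfrac12\sum_{k=2}^r\langle xe_k,v\rangle^2\ \ge\ \tfrac12\|\Pi_{xe_1}v\|^2.\tag{3}$$

### Projection

Let $\mathcal P_{\mathcal M}(v)$ be a nearest point to $v$ in $\mathcal M$, chosen by a fixed measurable rule. On the Stiefel manifold it is a polar factor of $v$. The proximal normal cone $N_{\mathcal M}(x)$ consists of the vectors $t(v-x)$ such that $t\ge0$ and $x$ is a nearest point to $v$. On a smooth submanifold it is the normal space.

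### Consensus and Cost

An algorithm performs $Q$ *oracle steps* and $R$ *communication rounds* in a fixed order.

- In an oracle step, each node $i$ chooses at most two points $(x,y)$ with $y\in\mathcal Y$. It receives the value and gradient of $f_i(\cdot\,;\xi)$ at these points, for a fresh independent sample $\xi$.
- In a communication round, each node sends arbitrary messages to its neighbors.

Local computation is unrestricted, and the nodes may share random bits. In the lower bounds, the output may depend on the memories of all nodes.

The nodes can compute an exact average in $2D$ rounds by summing up a breadth-first tree and sending the result back down. We use exact averages because $\mathcal P_{\mathcal M}$ can be discontinuous. All nodes then hold the same iterates.

## Decentralized Projected Gradient Descent Ascent Methods

Write $z=(x,y)$. Let $\widehat\nabla_B(z)$ be the average of $\nabla f_i(z;\xi)$ over all nodes and $B$ fresh samples per node. Let $\widehat\nabla_B(z,z')$ be the same kind of average of $\nabla f_i(z;\xi)-\nabla f_i(z';\xi)$. Each costs $B$ oracle steps and $2D$ rounds. Superscripts $x$ and $y$ select the two blocks.

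### DPGDA Algorithm

**Algorithm 1 (DPGDA).** The input is $x_0\in\mathcal M$, $y_0\in\mathcal Y$ and integers $T,K,B_0,B_1$. For $t=0,\dots,T-1$:

1. Compute $g_t=\widehat\nabla_{B_0}(z_t)$.
2. Set $x_{t+1}=\mathcal P_{\mathcal M}\big(x_t-g_t^x/(8\kappa L)\big)$.
3. Set $u_0=\bar u_0=y_t$. For $k=1,\dots,K$, compute
$$\begin{aligned}w_k&=\tfrac{k-1}{k+1}\bar u_{k-1}+\tfrac2{k+1}u_{k-1},& v_k&=\widehat\nabla^y_{B_1}\big((x_t,w_k)\big),\\ u_k&=\mathcal P_{\mathcal Y}\big(u_{k-1}+\tfrac k{4L}v_k\big),&\bar u_k&=\tfrac{k-1}{k+1}\bar u_{k-1}+\tfrac2{k+1}u_k.\end{aligned}$$
4. Set $y_{t+1}=\bar u_K$.

The output is $(\hat x,\hat y)=z_t$, with $t$ uniform on $\{1,\dots,T\}$.

Step 2 is a projected gradient step on $\Phi$. Step 3 runs the accelerated stochastic method of Lan (2012) just long enough to reduce the dual error by a constant factor. The double-loop pattern goes back at least to Nouiehed et al. (2019).

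### VR-DPGDA Algorithm

For smooth samples we use the recursive estimator of Fang et al. (2018), as Luo et al. (2020) do in Euclidean space.

**Algorithm 2 (VR-DPGDA).** Run Algorithm 1 with two more integers $m,B_2$ and the following changes.

1. In step 1, if $m$ does not divide $t$, use $g_t=g_{t-1}+\widehat\nabla_{B_2}(z_t,z_{t-1})$.
2. In step 3, use $v_k=g_t^y+\widehat\nabla^y_{B_1}\big((x_t,w_k),z_t\big)$.

## Convergence Analysis

### Assumptions

In Assumptions 1, 2, 4 and 5, the variable $x$ ranges over the ambient space and $y$ over $\mathcal Y$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz in $(x,y)$.

**Assumption 2.** Each $f_i(x,\cdot)$ is $\mu$-strongly concave, where $0<\mu\le L$.

Let $y^*(x)$ be the maximizer of $F(x,\cdot)$ on $\mathcal Y$.

**Assumption 3.** The given starting point satisfies $\Phi(x_0)-\inf_{\mathcal M}\Phi+\mu\|y_0-y^*(x_0)\|^2\le\Delta$.

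**Assumption 4.** The estimator $\nabla f_i(z;\xi)$ is unbiased, and $\mathbb E\|\nabla f_i(z;\xi)-\nabla f_i(z)\|^2\le\sigma^2$.

Exact gradients correspond to $\sigma=0$. The last assumption is used only where stated.

**Assumption 5.** $\mathbb E\|\nabla f_i(z;\xi)-\nabla f_i(z';\xi)\|^2\le L^2\|z-z'\|^2$.

### The Convergence Metric

We measure progress by

$$\mathfrak M(x,y)=\operatorname{dist}\big(0,\nabla\Phi(x)+N_{\mathcal M}(x)\big)+L\|y-y^*(x)\|.$$

On the Stiefel manifold the first term is $\|\operatorname{grad}\Phi(x)\|$. Our upper bounds control both terms, and our lower bounds apply to the first term alone.

### Convergence Analysis of DPGDA

We use the following standard fact (Lin, Jin and Jordan 2020a, Lemma 4.3).

**Lemma 1.** Under Assumptions 1 and 2, the map $y^*$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$, and $\nabla\Phi$ is $2\kappa L$-Lipschitz.

**Theorem 1.** Let $\mathcal M$ be any nonempty closed set, let Assumptions 1–4 hold, and let $\epsilon^2\le\kappa L\Delta$. Set

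$$T=\Big\lceil\frac{\kappa L\Delta}{\epsilon^2}\Big\rceil,\quad K=\lceil32\sqrt\kappa\rceil,\quad B_0=1+\Big\lfloor\frac{\kappa^2\sigma^2}{n\epsilon^2}\Big\rfloor,\quad B_1=1+\Big\lfloor\frac{\kappa K\sigma^2}{n\epsilon^2}\Big\rfloor.$$

Then Algorithm 1 satisfies $\mathbb E\,\mathfrak M(\hat x,\hat y)^2\le C\epsilon^2$, with

$$Q=O\Big(\frac{\kappa^{3/2}L\Delta}{\epsilon^2}+\frac{\kappa^3L\Delta\sigma^2}{n\epsilon^4}\Big),\qquad R=O\Big(\frac{D\kappa^{3/2}L\Delta}{\epsilon^2}\Big).\tag{4}$$

**Remark 1.** Minimization is the special case $f_i(x,y)=\phi_i(x)-\frac L2y^2$, where $\kappa=1$. There (4) gives the Euclidean rates on every closed set.

### Convergence Analysis of VR-DPGDA

**Theorem 2.** In the setting of Theorem 1, suppose also that Assumption 5 holds and $\epsilon\le\sigma\le\kappa L\Delta/\epsilon$. Keep $T,K,B_0$, and set $m=\lceil\sigma/\epsilon\rceil$, $B_1=\lceil K^3/n\rceil$ and $B_2=\lceil256\kappa^2m/n\rceil$. Then Algorithm 2 satisfies $\mathbb E\,\mathfrak M(\hat x,\hat y)^2\le C\epsilon^2$, with $R$ as in (4) and

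$$Q=O\Big(\frac{\kappa^{3/2}L\Delta}{\epsilon^2}+\frac{\kappa^3L\Delta\sigma}{n\epsilon^3}\Big).\tag{5}$$

### Lower Bounds on the Stiefel Manifold

The next theorem is our main result. It includes a gradient bound $G$, since analyses on manifolds commonly assume one.

**Theorem 3.** There are universal constants $c,C>0$ for which the following holds. Let

$$\kappa\ge C,\qquad L\le G\le\kappa L,\qquad\Delta\le cG,\qquad\epsilon^2\le cG\Delta.$$

Fix a network and budgets $Q,R$. Let $d\ge(\kappa G/\epsilon)^C\log(2+nQ)$ and $1\le r\le d$. Suppose that a randomized algorithm with these budgets returns $\hat x\in\mathrm{St}(d,r)$ with $\mathbb E\|\operatorname{grad}\Phi(\hat x)\|\le\epsilon$ on every instance satisfying Assumptions 1–4 and $\|\nabla_xf_i\|\le G$. Then

$$Q\ge c\,\frac{G\Delta}{\epsilon^2}\Big(\sqrt\kappa+\frac{G\sigma^2}{\mu n\epsilon^2}\Big),\qquad R\ge c\,\frac{D_0\sqrt\kappa\,G\Delta}{\epsilon^2}.\tag{6}$$

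Suppose instead that the guarantee is required only on instances that also satisfy Assumption 5, and that $\sigma\le c\sqrt{\kappa LG}\min\{1,\Delta/\epsilon\}$. Then (6) holds with $\sigma^2$ replaced by $\min\{\sigma^2,\sigma\epsilon\sqrt{\kappa L/G}\}$.

In the hard instances, the functions are $C^\infty$ and affine in $x$, and $\mathcal Y$ is a ball in $\mathbb R^{2d}$.

Taking $G=\kappa L$ and comparing with Theorems 1 and 2 gives the exact complexity.

**Corollary 1.** Let $\kappa\ge C$, $\Delta\le c\kappa L$ and $\epsilon^2\le c\kappa L\Delta$. Consider the worst case over Stiefel manifolds of all dimensions, or over all closed sets. Up to universal constants:

- the bound on $Q$ in (4) is optimal under Assumptions 1–4;
- the bound (5) is optimal under Assumptions 1–5 when $\epsilon\le\sigma\le c\kappa L\min\{1,\Delta/\epsilon\}$;
- the bound on $R$ in (4) is optimal on every network with $D_0\asymp D$.

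**Remark 2.** The rates $\kappa^3\epsilon^{-4}$ and $\kappa^3\epsilon^{-3}$ are those first proved for stochastic gradient descent ascent and SREDA in Euclidean space. Corollary 1 shows that the later improvements in $\kappa$ do not survive even a single unit-norm constraint.

**Remark 3.** The bounds of Theorem 3 are the Euclidean rates at accuracy $\epsilon\sqrt{L/G}$. The separation thus comes from a large gradient acting on a curved set. A large gradient costs nothing in Euclidean minimax problems, or in minimization over closed sets. The substitution $f\mapsto\kappa^{-2}f(\kappa x,\kappa y)$ preserves $L$, $\mu$, $\Delta/\epsilon^2$ and $\sigma/\epsilon$. So the full separation also holds with $\|\nabla_xf_i\|\le L$ on a sphere of radius $1/\kappa$.

The $\epsilon^{-3}$ instance of Arjevani et al. (2023) extends over a distance of order $\epsilon^{-1/2}$, so it does not fit on a fixed sphere. Our chain does, which yields the following by-product.

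**Corollary 2.** Let $\Delta\le L$, $\sigma\le cL$ and $\epsilon\le c\min\{\sigma,L\Delta/\sigma\}$. Consider minimizing $\mathbb Ef(x;\xi)$ over $\mathrm{St}(d,r)$ with initial gap at most $\Delta$, under Assumptions 4 and 5. For large $d$, every randomized algorithm that queries points of the manifold needs $cL\Delta\sigma/\epsilon^3$ samples to reach expected Riemannian gradient norm $\epsilon$.

All proofs are in the appendices.

## Conclusion

We determined the complexity of nonconvex-strongly-concave minimax problems with nonconvex constraints, up to universal constants, for three standard oracles. In each case the constraint replaces $\epsilon$ by $\epsilon/\sqrt\kappa$, and the Stiefel manifold realizes the worst case.

We have not proved upper bounds matching Theorem 3 for $G\ll\kappa L$, or tight communication bounds for networks with $D_0\ll D$. Our lower bounds concern stationarity of $\Phi$ in high dimension. They do not cover the weaker goal of making the two partial gradients of $F$ small.

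## Appendix A. Proofs of the Upper Bounds

Put $\ell=\kappa L$ and

$$s_t=\|x_{t+1}-x_t\|,\qquad\delta_t=\|y_t-y^*(x_t)\|,\qquad e_t=\|g_t-\nabla F(z_t)\|.$$

Since $s_t\le\|g_t^x\|/(4\ell)$, induction shows that all iterates have finite second moments. Let $\mathbb E_t$ denote expectation given everything up to the computation of $g_t$.

**Lemma 2.** In both algorithms,

$$L^2\,\mathbb E_t\|y_{t+1}-y^*(x_t)\|^2\le\tfrac1{16}L^2\delta_t^2+3\kappa^2e_t^2+4\epsilon^2.$$

*Proof.* Let $\zeta=0$ in Algorithm 1 and $\zeta=g_t^y-\nabla_yF(z_t)$ in Algorithm 2. Let $\psi(y)=-F(x_t,y)-\langle\zeta,y\rangle$, and let $\tilde y$ minimize $\psi$ on $\mathcal Y$. Strong convexity gives $\|\tilde y-y^*(x_t)\|\le e_t/\mu$.

By the choice of $B_1$, the noise $\nu_k=v_k+\nabla\psi(w_k)$ has conditional mean zero and conditional variance at most

$$\frac{\epsilon^2}{\kappa K}+\frac{L^2}{K^3}\|w_k-y_t\|^2.$$

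Put $\eta_k=k/(4L)$, $\Gamma_k=k(k+1)/(8L)$ and $\psi_k=\psi(\bar u_k)-\psi(\tilde y)$. We have $\bar u_k-w_k=\frac2{k+1}(u_k-u_{k-1})$. Smoothness at $w_k$, followed by convexity, gives

$$\Gamma_k\psi_k\le\Gamma_{k-1}\psi_{k-1}+\eta_k\langle\nabla\psi(w_k),u_k-\tilde y\rangle+\tfrac14\|u_k-u_{k-1}\|^2.$$

The projection step and Young's inequality give

$$\begin{aligned}-\eta_k\langle v_k,u_k-\tilde y\rangle&\le\tfrac12\|u_{k-1}-\tilde y\|^2-\tfrac12\|u_k-\tilde y\|^2-\tfrac12\|u_k-u_{k-1}\|^2,\\ \eta_k\langle\nu_k,u_k-\tilde y\rangle&\le\eta_k\langle\nu_k,u_{k-1}-\tilde y\rangle+\eta_k^2\|\nu_k\|^2+\tfrac14\|u_k-u_{k-1}\|^2.\end{aligned}$$

Hence $V_k=\mathbb E_t[\Gamma_k\psi_k+\frac12\|u_k-\tilde y\|^2]$ satisfies $V_k\le V_{k-1}+\eta_k^2\,\mathbb E_t\|\nu_k\|^2$.

Let $V=\max_{0\le k\le K}V_k$. Each $w_k$ is a convex combination of $u_0,\dots,u_{k-1}$ with fixed weights, so $\mathbb E_t\|w_k-y_t\|^2\le8V$. Since $\sum_k\eta_k^2\le K^3/(16L^2)$, we get

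$$V\le\tfrac12\|y_t-\tilde y\|^2+\frac{K^2\epsilon^2}{16\kappa L^2}+\frac V2.$$

Strong convexity gives $V\ge\frac{K^2}{16\kappa}\mathbb E_t\|y_{t+1}-\tilde y\|^2$. Therefore

$$L^2\,\mathbb E_t\|y_{t+1}-\tilde y\|^2\le\tfrac1{64}L^2\|y_t-\tilde y\|^2+2\epsilon^2.$$

Finally, replace $\tilde y$ by $y^*(x_t)$ on both sides, using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

**Proof of Theorems 1 and 2.** The point $x_t$ is a candidate in the projection of step 2. Hence $\langle g_t^x,x_{t+1}-x_t\rangle\le-4\ell s_t^2$. We also have $\|\nabla\Phi(x_t)-g_t^x\|\le L\delta_t+e_t$. By Lemma 1,

$$\ell\big(\Phi(x_{t+1})-\Phi(x_t)\big)\le(L\delta_t+e_t)\ell s_t-3\ell^2s_t^2\le-2\ell^2s_t^2+\tfrac12(L^2\delta_t^2+e_t^2).\tag{7}$$

Lemmas 1 and 2 give

$$L^2\,\mathbb E_t\delta_{t+1}^2\le\tfrac18L^2\delta_t^2+6\kappa^2e_t^2+8\epsilon^2+2\ell^2s_t^2.\tag{8}$$

Define

$$\mathsf X=\ell^2\sum_{t<T}\mathbb Es_t^2,\qquad\mathsf Y=L^2\sum_{t\le T}\mathbb E\delta_t^2,\qquad\mathsf E=\kappa^2\sum_{t<T}\mathbb Ee_t^2,\qquad S=T\epsilon^2\ge\ell\Delta.$$

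Summing (7) and (8), and using $L^2=\ell\mu$, we obtain

$$2\mathsf X\le\ell\big(\Phi(x_0)-\inf_{\mathcal M}\Phi\big)+\tfrac12(\mathsf Y+\mathsf E),\qquad\tfrac78\mathsf Y\le\ell\mu\delta_0^2+6\mathsf E+8S+2\mathsf X.$$

With Assumption 3, these inequalities imply

$$\mathsf Y\le24S+18\mathsf E,\qquad\mathsf X\le7S+5\mathsf E.\tag{9}$$

In Algorithm 1, the choice of $B_0$ gives $\mathsf E\le S$.

In Algorithm 2, the error $g_t-\nabla F(z_t)$ is a martingale between restarts. Its increments have conditional variance at most $L^2\|z_t-z_{t-1}\|^2/(nB_2)$, and each affects at most $m$ iterations. Since $\|y_{t+1}-y_t\|\le\delta_{t+1}+\kappa s_t+\delta_t$, we get from (9) that

$$\mathsf E\le S+\frac{\kappa^2m}{nB_2}(4\mathsf X+6\mathsf Y)\le S+\frac{172S+128\mathsf E}{256}.$$

So $\mathsf E\le4S$. In both cases $\mathsf X+\mathsf Y+\mathsf E\le CS$.

The vector $8\ell(x_t-x_{t+1})-g_t^x$ lies in $N_{\mathcal M}(x_{t+1})$. Consequently

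$$\mathfrak M(z_{t+1})\le10\ell s_t+L\delta_t+e_t+L\delta_{t+1}.$$

Squaring and averaging over $t$ gives $\mathbb E\,\mathfrak M(\hat x,\hat y)^2\le C\epsilon^2$.

Both algorithms use $2DT(K+1)$ rounds. Algorithm 1 uses $T(B_0+KB_1)$ oracle steps, which gives (4). In Theorem 2 we have $m\le T$, so Algorithm 2 uses at most $T(2B_0/m+B_2+KB_1)$ oracle steps, which gives (5). ∎

## Appendix B. Proofs of the Lower Bounds

We first build a chain that has no approximate stationary point on a sphere until its last coordinate is found. We then place it in the dual variable and make each link slow to cross. Finally, we hide its coordinates by random rotations. The auxiliary notation is independent of Appendix A.

### B.1 A Chain That Fits on a Sphere

Fix an even $C^\infty$ function $p:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\infty)$, with $p(t)=0$ for $|t|\le\frac12$ and $p(t)=1$ for $|t|\ge1$. Put

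$$\tilde p(t)=\operatorname{sgn}(t)\,p(t),\qquad q(t)=\int_0^t\big(1-p(s/2)\big)\,ds.$$

Then $\tilde p'=|p'|$. The function $q$ is odd, $|q(t)|\le\min\{2,|t|\}$, and $q'=1$ on $[-1,1]$.

For $a\in\mathbb R^T$, with the convention $a_0=1$, and for $0<\gamma\le1$, define

$$h_1(a)=-\sum_{j=1}^T\big[p(a_{j-1})q(a_j)+2\tilde p(a_j)\big],\qquad h(a)=h_1(a)-\frac\gamma2\sum_{j=1}^Tj\,a_j|a_j|.$$

Both functions are odd. We have $|h_1|\le4T$, and $\|\nabla^2h_1\|\le C$ because the Hessian is tridiagonal with bounded entries. Since $|q|\le2$, there is a universal constant $C_1$ with

$$-C_1\le\partial_jh_1(a)\le-p(a_{j-1})q'(a_j)\le0.\tag{10}$$

The second term of $h$ favors moving mass from earlier coordinates to later ones. This is why the radius in the next lemma does not depend on $T$. Let $C_2=3+12(C_1+1)^2$.

**Lemma 3.** Let $U\in\mathrm{St}(d,T)$, $u\in\mathbb R^d$ and $a=U^\top u$. If $\|u\|^2>C_2/\gamma$ and $|a_T|<1$, then $\|\Pi_uU\nabla h(a)\|\ge\frac12$.

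*Proof.* Suppose that $\|U\nabla h(a)-\nu u\|<\frac12$ for some $\nu\in\mathbb R$. Since $\nabla h$ is even, this vector is unchanged when $(u,\nu)$ is replaced by $(-u,-\nu)$. We may therefore take $\nu=-\gamma j_0$ with real $j_0\ge0$. Taking inner products with the columns of $U$ gives

$$\big|\partial_jh_1(a)-\gamma(j|a_j|-j_0a_j)\big|<\tfrac12\qquad(1\le j\le T).\tag{11}$$

Let $k$ be the largest index with $|a_k|\ge1$. Then $0\le k<T$, and (10) gives $\partial_{k+1}h_1(a)\le-1$. By (11),

$$-\tfrac12<-1+\gamma(j_0-k-1)|a_{k+1}|.$$

Hence $j_0-k>1/(2\gamma)$. We now bound $u$ in three parts.

- Since $|\nu|>\frac12$, the component of $u$ orthogonal to the columns of $U$ has norm less than $1$.
- At most $1/\gamma+1$ indices satisfy $|j-j_0|\le1/(2\gamma)$. They all exceed $k$, so they have $|a_j|<1$.
- For the remaining indices, (10) and (11) give $|a_j|\le(C_1+1)/(\gamma|j-j_0|)$. The sum of $(j-j_0)^{-2}$ over them is at most $2(4\gamma^2+2\gamma)\le12\gamma$.

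Together these give $\|u\|^2\le C_2/\gamma$, a contradiction. ∎

### B.2 Moving the Chain to the Dual Variable

Take a radius $\rho$ and an amplitude $0<\theta\le1$ such that

$$\gamma:=8C_2/\rho^2\le1,\qquad\theta\gamma T\le1.\tag{12}$$

Then $\rho\ge4$ and $\sqrt{\theta T}\le\rho/4$, and $\theta\nabla h$ is $C$-Lipschitz. For a sufficiently large universal constant $\Lambda$, define

$$\Psi(w)=\max_{u\in\mathbb R^d}\Big\{\theta h(U^\top u)+\Lambda\langle w,u\rangle-\frac\Lambda2\|u\|^2\Big\}.$$

The objective is strongly concave in $u$. Write $U_T$ for the last column of $U$.

**Lemma 4.** Let $\|w\|=\rho$, and let $u$ be the maximizer.

1. $\|u-w\|\le\sqrt{\theta T}$ and $|\Psi(w)-\Lambda\rho^2/2|\le C\theta T$.
2. If $|\langle U_T,w\rangle|\le\frac12$, then $\|\Pi_w\nabla\Psi(w)\|\ge\theta/3$.

*Proof.* With $a=U^\top u$, optimality and Danskin's theorem give

$$\Lambda(u-w)=\theta U\nabla h(a),\qquad\nabla\Psi(w)=\Lambda u.\tag{13}$$

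By (10) and (12),

$$\Lambda\|u-w\|\le\theta C_1\sqrt T+\theta\gamma T(\rho+\|u-w\|)\le\big(C_1+\sqrt{8C_2}\big)\sqrt{\theta T}+\|u-w\|.$$

For large $\Lambda$ this gives $\|u-w\|\le\sqrt{\theta T}$. In particular $\frac34\rho\le\|u\|\le\frac54\rho$.

Next, $\Psi(w)-\Lambda\rho^2/2=\theta h(a)-\frac\Lambda2\|u-w\|^2$, and $|h(a)|\le4T+\frac12\gamma T\|u\|^2\le CT$. This proves part 1.

For part 2, equation (13) gives $\Lambda|a_T-\langle U_T,w\rangle|\le C_1+|a_T|$. So $|a_T|<1$ for large $\Lambda$, and Lemma 3 applies to $u$.

The ratios $\|\Pi_wu\|/\|u\|$ and $\|\Pi_uw\|/\rho$ both equal the sine of the angle between $u$ and $w$. Using (13) again,

$$\|\Pi_w\nabla\Psi(w)\|=\frac{\|u\|}\rho\,\Lambda\|\Pi_uw\|=\frac{\|u\|}\rho\,\theta\,\|\Pi_uU\nabla h(a)\|\ge\frac{3\theta}8.\qquad∎$$

### B.3 Making the Links Slow

Let $Z(t)=t|t|/2$. Define $H$ by $H(0)=H'(0)=0$ and $H''(t)=1-p(t/12)$. Then $H$ is convex, $|H'|\le12$, and $H(t)=t^2/2$ on $[-6,6]$.

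For $\varphi\in\{H,Z\}$ and $0<\tau\le\frac14$, define $\varphi_\tau$ by

$$\varphi_\tau(0)=\varphi_\tau'(0)=0,\qquad\varphi_\tau''(t)=\varphi''(t)\,p\big(t/(2\tau)\big).$$

This function is $C^\infty$ and vanishes on $[-\tau,\tau]$. It satisfies $|\varphi_\tau''|\le1$ and $|\varphi_\tau'-\varphi'|\le2\tau$. Moreover, $H_\tau$ is convex and $|H_\tau'|\le12$. We set $\varphi_0=\varphi$.

**The subdivided chain.** We replace each link of $h$ by a path with $K\ge2$ edges.

**Lemma 5.** There are $\alpha\in[0,2]$ and $\beta\in[\frac12,1]$, depending only on $K$, such that for all $\zeta_0,\zeta_K\in[-2,2]$,

$$\min_{\zeta_1,\dots,\zeta_{K-1}}\Big\{\frac1K\sum_{k=1}^KH\big(K(\zeta_k-\zeta_{k-1})\big)+\frac1{2K}\sum_{k=1}^{K-1}\zeta_k^2\Big\}=\frac\alpha2(\zeta_0^2+\zeta_K^2)-\beta\zeta_0\zeta_K.$$

The minimizer has all $|\zeta_k|\le2$.

*Proof.* First replace $H$ by $t^2/2$. At the minimizer, the slopes $\omega_k=K(\zeta_k-\zeta_{k-1})$ satisfy $\omega_{k+1}-\omega_k=\zeta_k/K$. There is thus no positive interior maximum or negative interior minimum, so each $\zeta_k$ lies in the convex hull of $\{0,\zeta_0,\zeta_K\}$.

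The slopes have average $\zeta_K-\zeta_0$ and differ by at most $2$, so $|\omega_k|\le6$. This point is therefore also stationary for the convex problem with $H$, and it has the same value.

The value is a quadratic form that is symmetric in $\zeta_0$ and $\zeta_K$. Its derivative in $\zeta_0$ is $-\omega_1$. At $(\zeta_0,\zeta_K)=(0,1)$ we get $\beta=\omega_1$ and $\omega_1\le\omega_k\le\omega_1+(k-1)/K$. Averaging over $k$ gives $\frac12\le\beta\le1$. The test point $\zeta_k=k/K$ gives $\alpha\le2$. ∎

Introduce variables $b_{j,k}$ for $1\le j\le T$ and $1\le k<K$. Put $\zeta_{j,0}=p(a_{j-1})$, $\zeta_{j,k}=\sqrt K\,b_{j,k}$ and $\zeta_{j,K}=-q(a_j)$. Define

$$g(a,b)=\sum_{j=1}^T\Big[-\frac1K\sum_{k=1}^KH_\tau\big(K(\zeta_{j,k}-\zeta_{j,k-1})\big)+\frac\alpha2p(a_{j-1})^2+\alpha H_\tau(q(a_j))-2\beta\tilde p(a_j)-\beta\gamma jZ_\tau(a_j)\Big].\tag{14}$$

For this function we take $\theta=\beta$. When $\tau=0$, Lemma 5 gives

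$$\max_b\big\{g(a,b)-\tfrac12\|b\|^2\big\}=\theta h(a),\quad\text{and the maximizer has }\|b\|^2\le4T\le8\theta T.\tag{15}$$

List the $N=KT$ variables as

$$(s_1,\dots,s_N)=(b_{1,1},\dots,b_{1,K-1},a_1,b_{2,1},\dots,a_T).$$

Each term of (14) involves at most two consecutive variables. Let $\chi_m$ collect the terms whose last variable is $s_m$, with the constant term placed in $\chi_1$. Define the open sets

$$\mathcal O_k=\big\{s:\ |s_m|<\tau'\text{ for all }m>k\big\},\qquad\tau'=\frac{\tau}{2K^{3/2}}.$$

Since $p$, $H_\tau$ and $Z_\tau$ vanish near zero,

$$\chi_m=0\text{ on }\mathcal O_k\quad\text{whenever }m\ge k+2.\tag{16}$$

Let $\delta=\zeta_{j,k}-\zeta_{j,k-1}$. The corresponding edge term in (14) has Hessian

$$-KH_\tau''(K\delta)\,\nabla\delta\,\nabla\delta^\top-H_\tau'(K\delta)\,\nabla^2\delta.$$

The first matrix is negative semidefinite, with norm at most $CK^2$. The second has norm at most $C$ and involves only $a$. The other terms of (14) also involve only $a$, and their second derivatives are bounded by (12).

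Each variable occurs in at most two of the $\chi_m$. So, with $P_a$ the projection onto the $a$-variables, every index set $I$ satisfies

$$-CK^2\,\mathrm{Id}\preceq\sum_{m\in I}\nabla^2\chi_m\preceq CP_a.\tag{17}$$

**The noisy chain.** Here there are no $b$-variables, and we set $K=1$, $N=T$ and $s=a$. Let $\xi$ be a Bernoulli variable with mean $\pi\in(0,1]$. Put $\Sigma_j(a)=\sum_{m\ge j}p(2a_m)^2$, and define

$$h_2(a)=-\sum_{j=1}^T\big(1-p(\Sigma_j(a))\big)\,p(a_{j-1})\,q(a_j),$$

$$g(a;\xi)=\theta\Big[h_1(a)-\gamma\sum_{j=1}^TjZ_\tau(a_j)+\Big(\frac\xi\pi-1\Big)h_2(a)\Big].\tag{18}$$

When $\tau=0$, the mean of (18) is $\theta h$.

**Lemma 6.** We have $\|\nabla h_2\|\le C$ and $\|\nabla^2h_2\|\le C$. For $k<T$, the restriction of $g(\cdot\,;\xi)$ to $\mathcal O_k$ depends only on $a_1,\dots,a_{k+\xi}$.

*Proof.* The $j$th term of $h_2$ vanishes, with all its derivatives, outside the set $\{|a_{j-1}|>\frac12,\ \Sigma_j<1\}$. These sets are disjoint. On the $j$th set we have $\|\nabla\Sigma_j\|^2\le C\Sigma_j\le C$, and $\nabla^2\Sigma_j$ is diagonal with bounded entries. This proves the derivative bounds.

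On $\mathcal O_k$ we have $\Sigma_{k+1}=0$. In each of $h_1$ and $h_2$, the only term that depends on $a_{k+1},\dots,a_T$ is then $-p(a_k)q(a_{k+1})$. These two terms cancel when $\xi=0$. Finally, $Z_\tau(a_j)=0$ for $j>k$. ∎

### B.4 The Hard Instances

We use three families of local functions $g_i$.

- **Family I.** Every node holds the function (14).
- **Family II.** Take disjoint node sets $\mathcal V_1,\mathcal V_2$ of size at least $n/4$ at distance $D_0\ge1$. Nodes in $\mathcal V_1$ hold $\frac n{|\mathcal V_1|}\sum_{m\text{ odd}}\chi_m$. Nodes in $\mathcal V_2$ hold $\frac n{|\mathcal V_2|}\sum_{m\text{ even}}\chi_m$. All other nodes hold $0$.
- **Family III.** Every node holds the function (18).

In Families I and II we take $K=\lfloor c\sqrt\kappa\rfloor\ge2$. In all three we set

$$\rho=\frac{\theta G}{384\Lambda^2\epsilon},\qquad\lambda=\frac{\sqrt{G/\mu}}{4\Lambda\rho},\qquad\tau=\frac{c\,\theta}{\rho\sqrt{KN}},\qquad\text{so that}\quad\mu\lambda^2\rho\theta=24\epsilon.\tag{19}$$

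Let $U\in\mathrm{St}(d,T)$ and $V\in\mathrm{St}(d,N-T)$, with $V$ absent in Family III. Write $y=\lambda(u,v)\in\mathbb R^{2d}$ and $w=\rho xe_1$. Define

$$f_i(x,y;\xi)=\mu\lambda^2\Big[g_i(U^\top u,V^\top v;\xi)+\Lambda\langle w,u\rangle-\frac\Lambda2\|u\|^2-\frac12\|v\|^2\Big].\tag{20}$$

Let $\mathcal Y=\{\|y\|\le2\lambda\rho\}$. Fix any $x_0\in\mathrm{St}(d,r)$, and let $y_0=\lambda(\rho x_0e_1,0)$.

**Lemma 7.** Assume (12) and $\kappa\ge C$. For all $U,V$ the following hold.

1. Each mean function $f_i$ is $L/2$-smooth and $\mu$-strongly concave in $y$, and $\|\nabla_xf_i\|\le G$ for $y\in\mathcal Y$.
2. The left side of Assumption 3 is at most $C_3\epsilon T/\rho$, for a universal constant $C_3$.
3. If $x\in\mathrm{St}(d,r)$ and $|\langle U_T,w\rangle|\le\frac12$, then $\|\operatorname{grad}\Phi(x)\|\ge4\epsilon$.
4. In Family III the variance is at most $C\mu\epsilon^2/(G\pi)$, and Assumption 5 holds if $\theta\le c\kappa\sqrt\pi$.

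*Proof.* (1) In Families I and II, the Hessian of $g_i$ satisfies bounds of the form (17). In Family III, its mean has norm at most $C$ by (12). So for a large universal $\Lambda$, the mean of the bracket in (20) is $1$-strongly concave in $(u,v)$.

The Hessian blocks satisfy

$$\nabla^2_{xx}f_i=0,\qquad\|\nabla^2_{xy}f_i\|=\mu\lambda\rho\Lambda=\tfrac14\sqrt{\mu G}\le\tfrac L4,\qquad\|\nabla^2_{yy}f_i\|\le\mu(CK^2+\Lambda)\le\tfrac L4.$$

Also $\|\nabla_xf_i\|\le2\Lambda\mu\lambda^2\rho^2\le G$ on $\mathcal Y$.

(2) and (3). Average the bracket in (20) over nodes and samples, and maximize it over all of $\mathbb R^{2d}$. Call the result $\Psi_\tau(w)$. By (15) or (18), $\Psi_0=\Psi$. When $\tau=0$ and $\|w\|=\rho$, Lemma 4 and (15) place the maximizer within $3\sqrt{\theta T}\le3\rho/4$ of $(w,0)$.

Passing from $0$ to $\tau$ changes each partial derivative of the mean of $g$ by at most $C\sqrt K\tau$. By (19), its gradient changes by at most $\iota=\theta/(4\Lambda\rho)$. Strong concavity shows that the maximizer moves by at most $\iota$, for every $w\in\mathbb R^d$. Hence

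$$\|\nabla\Psi_\tau-\nabla\Psi\|\le\Lambda\iota=\frac{\theta}{4\rho}\le\frac\theta{16}.$$

For $x$ on the manifold, the maximizer thus has norm less than $2\rho$, and the constraint $y\in\mathcal Y$ is inactive. So

$$\Phi(x)=\mu\lambda^2\Psi_\tau(w),\qquad\nabla\Phi(x)=\mu\lambda^2\rho\,\nabla\Psi_\tau(w)e_1^\top.$$

By Lemma 4, the oscillation of $\Psi_\tau$ on the sphere is at most $C\theta T$. We also have $\|y_0-y^*(x_0)\|^2\le16\lambda^2\theta T$. Since $\mu\lambda^2\theta=24\epsilon/\rho$, part 2 follows.

Under the hypothesis of part 3, Lemma 4 gives $\|\Pi_w\nabla\Psi_\tau(w)\|\ge\theta/4$. By (3), $\|\operatorname{grad}\Phi(x)\|\ge24\epsilon/(4\sqrt2)\ge4\epsilon$.

(4) By Lemma 6, the noise has variance at most $C(\mu\lambda\theta)^2/\pi$, and $\mu\lambda\theta=96\Lambda\epsilon\sqrt{\mu/G}$. Its mean-squared Lipschitz constant is at most $C\mu\theta/\sqrt\pi$, which is at most $L/2$ when $\theta\le c\kappa\sqrt\pi$. Together with part 1, this gives Assumption 5. ∎

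### B.5 Arbitrary Randomized Algorithms

Give each node a *level* in $\{0,\dots,N\}$, initially $0$. A communication round replaces it by the largest level among the node and its neighbors. An oracle step raises a level $k<N$ to $k+1$ in the following cases, and otherwise leaves it unchanged:

- always, in Family I;
- when the node holds $\chi_{k+1}$, in Family II;
- when $\xi=1$, in Family III.

The levels depend only on the samples. Suppose an oracle step takes a node from level $k$ to level $k^+$. By (16) and Lemma 6, its function $g_i(\cdot\,;\xi)$ depends on $\mathcal O_k$ only on $s_1,\dots,s_{k^+}$.

**Lemma 8.** Let $d\ge N+C(\rho/\tau')^2\log(2+nQN)$. Suppose that, with probability at least $3/4$, all final levels are less than $N$. Then for some $U,V$, the output satisfies $|\langle U_T,\rho\hat xe_1\rangle|\le\frac12$ with probability at least $\frac12$.

*Proof.* Draw $U$ and $V$ independently and uniformly. Write $s_m=\langle E_m,y/\lambda\rangle$, where $E_m$ is the corresponding column of $U$ or $V$, padded with zeros. In particular $E_N=(U_T,0)$. Condition on the algorithm's random bits and on samples for which all final levels are less than $N$.

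Consider an auxiliary run in which each oracle step is answered with $g_i(s_1,\dots,s_{k^+},0,\dots,0;\xi)$ in place of $g_i(s;\xi)$. By induction, in this run the memory of a node at level $k$ is a function of $E_1,\dots,E_k$.

Given these vectors, each $E_m$ with $m>k$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Every query has $\|y/\lambda\|\le2\rho$. So for a query made at level $k$ and for $m>k$, the spherical cap bound gives

$$\Pr\big(|s_m|\ge\tau'\big)\le2\exp\Big(-\frac{(d-N)\tau'^2}{8\rho^2}\Big).$$

The auxiliary output is a function of $E_1,\dots,E_{N-1}$, so the same bound holds for the event $|\langle U_T,\rho\hat xe_1\rangle|\ge\tau'$.

There are at most $2nQN+1$ such events, and with probability at least $3/4$ none occurs. In that case each query lies in an open set on which the true and auxiliary functions agree, so the two runs coincide.

The claimed event thus has probability at least $9/16$. Averaging over $U,V$ gives a fixed pair with the same property. ∎

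### B.6 Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Set $T=\lfloor\rho\Delta/(C_3\epsilon)\rfloor$. Suppose for now that

$$\theta G/\epsilon\ge C\qquad\text{and}\qquad\theta G\Delta/\epsilon^2\ge C.\tag{21}$$

Then $\gamma\le1$, $T\ge2$ and $T\asymp\theta G\Delta/\epsilon^2$. Also $\theta\gamma T\le C\Delta/G\le1$. So (12) holds, and Lemma 7 gives Assumptions 1–3 and the gradient bound.

The quantities $N$, $\rho$ and $1/\tau'$ are bounded by fixed powers of $\kappa G/\epsilon$, so $d$ is large enough for Lemma 8. If the level condition of Lemma 8 held, part 3 of Lemma 7 would give $\mathbb E\|\operatorname{grad}\Phi(\hat x)\|\ge2\epsilon$ on some instance. That condition must therefore fail.

*Exact gradients.* In Families I and II we have $\theta=\beta\asymp1$, so (21) follows from $\epsilon^2\le cG\Delta$ and $\Delta\le cG$. These instances satisfy Assumptions 4 and 5 for every $\sigma$, and

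$$N=KT\asymp\sqrt\kappa\,G\Delta/\epsilon^2.$$

In Family I all levels are at most $Q$. Hence $Q\ge N$.

*Communication.* There is nothing to prove if $D_0=0$. Otherwise use Family II. Level $k\ge1$ is created only in the set that holds $\chi_k$. It must reach the other set before level $k+1$ can be created, which takes at least $D_0$ rounds. All levels are therefore at most $1+R/D_0$, and so $R\ge D_0(N-1)$.

*Bounded variance.* If $G\sigma^2/(\mu\epsilon^2)\le C$, the noise term in (6) is dominated by the term already obtained. Otherwise use Family III with $\theta=1$ and $\pi=C\mu\epsilon^2/(G\sigma^2)\le1$. Condition (21) holds as before, and Lemma 7 gives Assumption 4.

No level exceeds the number of samples equal to $1$, whose mean is at most $nQ\pi$. By Markov's inequality, the level condition holds if $nQ\pi\le T/4$. Therefore

$$Q>\frac T{4n\pi}\asymp\theta\,\frac{G^2\Delta\sigma^2}{\mu n\epsilon^4}.\tag{22}$$

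*Mean-squared smoothness.* Keep the same $\pi$ and take

$$\theta=\min\{1,c\kappa\sqrt\pi\}\asymp\min\Big\{1,\frac\epsilon\sigma\sqrt{\frac{\kappa L}G}\Big\}.$$

The hypothesis $\sigma\le c\sqrt{\kappa LG}\min\{1,\Delta/\epsilon\}$ ensures (21), and Lemma 7 gives Assumption 5. The bound (22) holds with this $\theta$, which is the stated noise term.

In each setting, the larger of the two bounds on $Q$ is at least half of their sum. ∎

**Proof of Corollary 2.** Use one node and

$$f(x;\xi)=\frac{24\epsilon}\rho\,g(U^\top w;\xi),\qquad w=\rho xe_1,$$

where $g$ is (18) with $\theta=1$ and $\gamma=8C_2/\rho^2$. By Lemma 6, the variance is at most $C\epsilon^2/\pi$, and the mean-squared smoothness constant is at most $C(\epsilon\rho/\sqrt\pi+\epsilon T/\rho)$. The oscillation of the mean on the manifold is at most $C\epsilon T/\rho$.

Choose $\pi=C\epsilon^2/\sigma^2$, $\rho=cL/\sigma$ and $T=\lfloor c\rho\Delta/\epsilon\rfloor$. The three bounds are then at most $\sigma^2$, $L$ and $\Delta$. The hypotheses give $\pi\le1$, $\gamma\le1$ and $T\ge1$.

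For sufficiently small $\tau$, Lemma 3 and (3) show that the Riemannian gradient has norm at least $4\epsilon$ whenever $|\langle U_T,w\rangle|\le\frac12$. The proof of Lemma 8 applies with $w$ in place of $y/\lambda$. As in (22), we get $Q>T/(4\pi)\asymp L\Delta\sigma/\epsilon^3$. ∎
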